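# A Tangent-Line Proof of the Square Root Law for Robust Stock Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxed robust stock allocation problem of Jackson, Muckstadt, and Li (2019). One warehouse supplies $N$ identical retailers with uncorrelated demands over two periods, and the number of retailers resupplied in the second period is treated as continuous. Their main theorem solves this problem in closed form when the depth of the uncertainty set is at least four and the backorder weights satisfy $N>(w_1+w_2)/w_2$. At full depth it gives a square root law for the warehouse reserve. We give a short, self-contained proof of the whole theorem. Each policy is identified with a line that must lie above the worst-case demand curve, and its cost is the height of that line at one fixed point. One tangent to the square root is shown to be feasible, and one interpolation identity shows it to be optimal. The inner maximization never has to be solved for a general policy.

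**Keywords:** multiechelon inventory • robust optimization • risk pooling • square root law

## 1. Introduction

This paper concerns the amount of stock that a central warehouse should withhold from its retailers when it will have one later opportunity to ship. The study of such distribution systems goes back to Clark and Scarf (1960). Eppen (1979) shows that the expected cost of a centralized system facing identical, independent normal demands grows with the square root of the number of locations. Jackson (1988) and Jackson and Muckstadt (1989) examine the value of keeping part of the stock at the warehouse within a single order cycle.

Jackson, Muckstadt, and Li (2019), hereafter JML, treat the question by robust optimization, following an earlier report by Jackson and Muckstadt (2015). Their uncertainty set bounds partial sums of demand by square roots, in the manner of Bandi et al. (2015). Their Theorem 1 solves a continuous relaxation of the two-period, identical-retailer problem, and it is the source of their square root law.

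The only complete proof of that theorem known to us is the one in JML (Appendices B.16 and B.17), which has three stages. First, the inner maximization is solved for every policy, by comparing two functions on four regions and selecting a root of a quadratic. Second, the best period 2 target and the resulting objective are derived as three-branch functions of the period 1 target. Third, this objective is maximized branch by branch, and the critical depth is located by a monotonicity and intermediate value argument. JML also give a shorter sketch based on first-order conditions, but it assumes full depth and sets aside the boundary constraints.

Our contribution is a proof of the same theorem that needs none of these stages. The reserve is the intercept of a line, and the problem is to make that line as low as possible at one point while keeping it above a given curve. We write down the optimal line and verify it, for both depth regimes at once. The proof consists of the change of variables in Section 3.1 and the three steps of Appendix A.2, and it invokes no result of JML. It also establishes uniqueness and identifies all worst cases. The same viewpoint disposes of JML's second theorem and of the integer problem at full depth.

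The formulas of Theorems 1 and 2 are due to JML, and the principle behind our argument is classical. The lowest affine majorant of a function at a point gives its concave envelope there (Rockafellar 1970). Certifying a bound by the points at which it touches is the standard device in moment problems (Scarf 1958, Kemperman 1968). What we add is the observation that JML's problem has this form, together with a parameterization that makes the verification immediate.

## 2. Two-Period Stock Allocation

In this section, we recall JML's model and state the relaxed problem.

### 2.1. Robust Formulation

The warehouse starts with $v_0$ units, and the $N$ retailers start with none. Demand at retailer $i$ in period $t\in\{1,2\}$ is $\mu_t+\sigma_t\varepsilon_{it}$. Given $\delta>0$ and a *depth* $\bar n\in\{1,\dots,N\}$, an adversary selects $\varepsilon$ from

$$
U=\Big\{\varepsilon:\ \varepsilon_{it}\le\delta\ \ \forall (i,t);\quad \sum_{i\in I}\sum_{t\le t'}\varepsilon_{it}\le\delta\sqrt{|I|\,t'}\ \ \text{for } |I|\le\bar n,\ t'=1,2\Big\}.
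$$

A policy is a pair of target inventory levels $y=(y_1,y_2)$. In each period, every retailer below its target is raised to it. If $y_1\ge0$, the worst-case total shipment is therefore

$$
S(y)=Ny_1+\max_{\varepsilon\in U}\sum_{i=1}^N\,(y_2-y_1+\mu_1+\sigma_1\varepsilon_{i1})^+ .
$$

Write $s=\sigma_1\delta$, and assume $s>0$. Define the *worst-case demand curve* by $g(0)=0$ and

$$
g(n)=\frac{sn}{\sqrt{\min\{\bar n,n\}}}=\max\Big\{s\sqrt n,\ \frac{sn}{\sqrt{\bar n}}\Big\},\qquad 0<n\le N. \tag{1}
$$

**Proposition 1** (JML, Proposition 8, explicit uncertainty set). *If $y_1\ge0$, then*

$$
S(y)=Ny_1+\max_{n=0,1,\dots,N}\{g(n)-n(y_1-y_2-\mu_1)\}.
$$

**Proof.** Appendix A contains this proof and those of the later results.

Here $n$ counts the retailers that are resupplied in period 2. Proposition 1 serves only to explain where the next problem comes from.

### 2.2. The Relaxed Problem

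Let $w_1,w_2>0$ be the backorder weights. The robust problem minimizes $\sum_t w_t(\mu_t+\sigma_t\delta-y_t)^+$ subject to $S(y)\le v_0$. JML drop the positive parts from the objective and let $n$ range over the real interval $[1,N]$, keeping $n=0$ as a separate constraint. The result is their problem RR2:

$$
\max_{y_1,y_2}\quad w_1y_1+w_2y_2 \tag{2}
$$

$$
\text{s.t.}\quad y_1\le v_0/N, \tag{3}
$$

$$
Ny_1+\max_{1\le n\le N}\{g(n)-n(y_1-y_2-\mu_1)\}\le v_0. \tag{4}
$$

A maximizer in (4) is called a *worst-case number of retailers* for $y$.

## 3. Solution Techniques

### 3.1. Policies as Lines

Associate with each policy the affine function

$$
L_y(n)=(v_0-Ny_1)+n\,(y_1-y_2-\mu_1). \tag{5}
$$

Every affine function arises from exactly one policy, and the intercept $L_y(0)$ is the stock held in reserve. Set

$$
m=\frac{w_2N}{w_1+w_2}\in(0,N).
$$

Substituting $n=m$ in (5) gives

$$
w_1y_1+w_2y_2=\frac{w_1+w_2}{N}\,\big(v_0-L_y(m)\big)-w_2\mu_1 . \tag{6}
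$$

Hence RR2 is the following problem over affine functions $L$:

$$
\text{minimize } L(m)\quad\text{subject to}\quad L(0)\ge0,\quad L\ge g\ \text{ on }[1,N]. \tag{7}
$$

For a feasible line that touches $g$ in $[1,N]$, the worst-case numbers of retailers are exactly the points of contact.

### 3.2. Explicit Risk Pooling Uncertainty Set

The geometry of (7) suggests the answer. The curve $g$ follows $s\sqrt n$ up to $\bar n$ and then rises linearly to the point $(N,g(N))$. The natural candidate is the tangent to $s\sqrt n$ at $m$. If that tangent passes below $(N,g(N))$, we slide the point of tangency to the left until the tangent meets it. These two possibilities are the two regimes of the theorem.

**Theorem 1** (JML, Theorem 1). *Suppose that $N>(w_1+w_2)/w_2$ and $\bar n\ge4$. Define*

$$
x_w=1-\Big(\frac{w_1}{w_1+2w_2}\Big)^2,\qquad
n^*=\begin{cases}\dfrac{w_2N}{w_1+w_2}&\text{if }\bar n\ge x_wN,\\[3mm] \dfrac{\bar n}{\big(1+\sqrt{1-\bar n/N}\,\big)^2}&\text{if }\bar n<x_wN.\end{cases} \tag{8}
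$$

*Then RR2 has a unique optimal solution $y^*$, with the following properties.*

(a) *The worst-case number of retailers is $n^*$. It is the only one if $\bar n>x_wN$. Otherwise there is exactly one more, namely $N$.*

(b) *The reserve is $v_0-Ny_1^*=\frac12\sigma_1\delta\sqrt{n^*}$.*

(c) *The targets are*

$$
y_1^*=\frac1N\Big(v_0-\frac12\sigma_1\delta\sqrt{n^*}\Big),\qquad y_2^*=y_1^*-\mu_1-\frac{\sigma_1\delta}{2\sqrt{n^*}}.
$$

(d) *If $v_0\ge\frac12\sigma_1\delta\sqrt{w_2N/(w_1+w_2)}$, then $y_1^*\ge0$.*

JML include the condition in (d) among their hypotheses, but it is needed only for the sign of $y_1^*$. Their statement reports the worst case $n^*$, and part (a) adds the tie with $N$. When $\bar n\ge x_wN$, and in particular at full depth, part (b) is the square root law: for fixed weights, the reserve is proportional to $\sqrt N$.

### 3.3. Implicit Risk Pooling Uncertainty Set

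JML also study a second relaxed problem, their (47)–(48), which has parameters $\delta_0,\delta_1>0$:

$$
\max_{y_1,y_2}\ w_1y_1+w_2y_2\quad\text{s.t.}\quad \max_{0\le n\le N}\big\{(N-n)y_1+ny_2+n\mu_1+\min\{\delta_1,n\sigma_1\delta_0\}\big\}\le v_0. \tag{9}
$$

By (5) and (6), this is again a search for the lowest line above a curve.

**Theorem 2** (JML, Theorem 2). *Let $\kappa=\delta_1/(\sigma_1\delta_0)$. An optimal solution to* (9) *is*

$$
(y_1^*,y_2^*)=\begin{cases}\big(v_0/N,\ \ v_0/N-\mu_1-\sigma_1\delta_0\big)&\text{if } m\le\kappa,\\[1mm] \big((v_0-\delta_1)/N,\ \ (v_0-\delta_1)/N-\mu_1\big)&\text{if } m>\kappa.\end{cases}
$$

*The reserve is $0$ in the first case and $\delta_1$ in the second. If $\kappa\le N$, then $\kappa$ attains the maximum in the constraint of* (9) *at $y^*$.*

## 4. Comparison with Experimental Results

JML's experiments keep $n$ integer. At full depth, this simply turns the tangent into a chord.

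**Proposition 2.** *Let $\bar n=N$, and restrict $n$ to integers in* (4). *With $j=\lfloor m\rfloor$, there is an optimal solution whose reserve is*

$$
s\big((j+1)\sqrt j-j\sqrt{j+1}\,\big).
$$

Table 4 of JML has $N=4$, $s=30\sqrt5$, and $w_2/w_1=1,2,4$. Thus $m=2,\ 8/3,\ 16/5$ and $j=2,2,3$. The formula gives reserves of $52.23$, $52.23$, and $62.27$, which are the values reported there. The first two agree because the same chord is optimal for both.

## 5. Conclusion

The relaxed two-period problem with identical retailers asks for the lowest line above the worst-case demand curve. Under the hypotheses of Theorem 1, that line is a tangent to the square root. Its intercept is the optimal reserve, its slope fixes the period 2 target, and its points of contact are the worst cases. The critical depth is the one at which the tangent at $m$ meets the right endpoint of the curve.

## Appendix A. Proofs

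### A.1. Proof of Proposition 1

A sum of positive parts equals the largest sum over a subset. It therefore suffices to show that $\max_{\varepsilon\in U}\sum_{i\in I}\varepsilon_{i1}=n\delta/\sqrt j$, where $|I|=n\ge1$ and $j=\min\{\bar n,n\}$.

The mean of the $n$ entries is at most the mean of the $j$ largest, and the latter is at most $\delta/\sqrt j$. For equality, take $\varepsilon_{i1}=\delta/\sqrt j$ on $I$ and set all other entries to zero. This vector lies in $U$, because every $J$ with $|J|\le\bar n$ satisfies $|J\cap I|\le\min\{|J|,j\}\le\sqrt{|J|\,j}$. □

This extremal vector is the one in JML's Lemma 5(c). Ben-Tal et al. (2018, Lemmas 3.2 and 3.3) make a similar reduction for permutation-invariant sets.

### A.2. Proof of Theorem 1

Put

$$
c=\frac{w_1}{w_1+2w_2},\qquad q=\sqrt{1-\frac{\bar n}{N}},\qquad p=\max\{c,q\}<1 .
$$

Then

$$
m=N\,\frac{1-c}{1+c},\qquad \frac{\bar n}{(1+q)^2}=N\,\frac{1-q}{1+q},\qquad \bar n-x_wN=N(c^2-q^2).
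$$

Writing $k=n^*$, we see that (8) says

$$
k=N\,\frac{1-p}{1+p}=\min\Big\{m,\ \frac{\bar n}{(1+q)^2}\Big\}.
$$

The hypotheses give $m>1$ and $\bar n/(1+q)^2>\bar n/4\ge1$, so $1<k\le m<N$. We show that the unique solution of (7) is the tangent to $s\sqrt n$ at $k$,

$$
\ell(n)=\frac{s\,(k+n)}{2\sqrt k}.
$$

*Feasibility.* We have $\ell(0)>0$, and direct substitution gives

$$
\ell(n)-s\sqrt n=\frac{s(\sqrt n-\sqrt k)^2}{2\sqrt k},\qquad\quad
\ell(N)=\frac{s\sqrt N}{\sqrt{1-p^2}}\ \ge\ \frac{s\sqrt N}{\sqrt{1-q^2}}=\frac{sN}{\sqrt{\bar n}}=g(N).
$$

The affine function $\ell(n)-sn/\sqrt{\bar n}$ is thus positive at $0$ and nonnegative at $N$, so it is positive on $[0,N)$. By (1), $\ell\ge g$ on $[1,N]$. Equality holds at $k$, at $N$ exactly when $q\ge c$, and nowhere else.

*Optimality.* Let $L$ be feasible for (7), and put $D=L-\ell$. Since $D$ is affine,

$$
(N-k)\,D(m)=(N-m)\,D(k)+(m-k)\,D(N). \tag{10}
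$$

The first term on the right is nonnegative because $L(k)\ge g(k)=\ell(k)$. The second is zero if $q\le c$, since then $k=m$. It is nonnegative if $q>c$, since then $L(N)\ge g(N)=\ell(N)$. Hence $L(m)\ge\ell(m)$.

*Uniqueness.* If $L(m)=\ell(m)$, then (10) forces $D(k)=0$. The function $L(n)-s\sqrt n$ is then nonnegative on $[1,N]$ and vanishes at the interior point $k$. So $L$ is the tangent at $k$, that is, $L=\ell$.

Comparing the intercept and slope of $\ell$ with (5) gives

$$
v_0-Ny_1^*=\tfrac12 s\sqrt k,\qquad y_1^*-y_2^*-\mu_1=\frac{s}{2\sqrt k},
$$

which proves (b) and (c). The points of contact found above give (a), because $q\ge c$ is equivalent to $\bar n\le x_wN$. Part (d) follows from $k\le m$. □

**Remark.** The formulas remain optimal in the degenerate cases excluded by our standing assumptions. If $s=0$, the feasibility inequalities are trivial and the optimality step is unchanged, but every $n$ is a worst case. If $w_1=0$, then $m=N$ and $p=q$, so the feasible line $\ell$ is optimal because $\ell(m)=g(m)$. In that case it need not be the only optimum.

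### A.3. Proof of Theorem 2

Problem (9) minimizes $L(m)$ over lines lying above $h(n)=\min\{\delta_1,n\sigma_1\delta_0\}$ on $[0,N]$. The lines $n\mapsto n\sigma_1\delta_0$ and $n\mapsto\delta_1$ are both feasible. The first attains the lower bound $h(m)$ if $m\le\kappa$, and the second attains it if $m>\kappa$. Both meet $h$ at $\kappa$. The policies and reserves are read off from (5). □

### A.4. Proof of Proposition 2

Here $g(n)=s\sqrt n$, and a line is feasible when it lies above $g$ at $0,1,\dots,N$. Since $m<N$, we have $j+1\le N$. By concavity, the line through $(j,g(j))$ and $(j+1,g(j+1))$ is feasible. Any feasible line is at least as high at $j$ and at $j+1$, and therefore at $m$. So this line is optimal, and its intercept is $(j+1)g(j)-j\,g(j+1)$. □
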